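# Bernays-Schönfinkel-Ramsey Separation Logic with Two Fields and Five Universal Variables Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim, Iosif and Peltier proved that satisfiability is undecidable for ∃\*∀\* sentences of Separation Logic with two record fields, and regained decidability by restricting the magic wand. We show that, for two fields, the wand needs no restriction when there are at most five universal quantifiers. Finite and infinite satisfiability are then decidable, with any number of existential quantifiers. Seven universal quantifiers give undecidability, so the bound is within one of optimal. The proof cuts a model into parts and reassembles some of them into a model of small tree-width. It gives no explicit complexity bound.

## 1 Introduction

Separation Logic [15] describes heaps by means of a separating conjunction ∗ and a separating implication −∗, the magic wand. We write SLᵏ for the logic of heaps whose records have k fields. Refuting an entailment between existential formulae amounts to satisfying a sentence with prefix ∃\*∀\*. These sentences form the Bernays-Schönfinkel-Ramsey fragment BSR(SLᵏ).

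Echenim, Iosif and Peltier [1] showed that this fragment is undecidable from k = 2 onwards. They also found two PSPACE-complete subfragments. On infinite universes, no universal variable may occur under a positive wand. On finite universes, no wand may be positive. Both conditions exclude simple invariants such as

∀x y z u v. x↪(y,z) → (alloc(y) ∧ (y↪(u,v) → v ≈ x)),

which says that the heap consists of circular doubly-linked lists. This sentence uses five variables, exactly enough to compare a record with a record that it points to.

**Contributions.** Let BSRₘ(SL²) consist of the sentences of BSR(SL²) with at most m universal quantifiers.

1. Finite and infinite satisfiability are decidable for BSR₅(SL²), with arbitrary nesting of ∗ and −∗ (Theorem 2). This is the main result. In particular, entailment between existential SL² formulae is decidable when the conclusion has at most five quantifiers.
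2. As a complement, both problems are undecidable for BSR₇(SL²) (Theorem 1).

We leave six variables open, and our decidability result does not cover three or more fields.

**Related work.** The journal version [2] of [1] adds uninterpreted predicates and still restricts the wand. An earlier decidability claim for all of BSR(SLᵏ) [4] was refuted in [1]. The quantifier-free logic is PSPACE-complete [5], and so is BSR(SL¹) [3]. Bounds on the number of variables have been studied for one field without a prenex restriction: one quantified variable is decidable [6] and two are not [7].

We use the elimination of separating connectives from [1], and several ideas from elsewhere:

- sunflowers [10];
- a predimension in the style of Hrushovski [11];
- balance equations, as in two-variable logic with counting [12];
- finite covers without short cycles [13];
- the shortening of runs of two-way automata [16];
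- nonstandard models as a source of uniform bounds [14].

## 2 Preliminaries

**Fact 1** (a consequence of [8]). There is a computable function f such that a first-order sentence ψ with a finite model of tree-width at most w has a model of size at most f(ψ,w).

**Fact 2** [9]. It is undecidable whether a finite set of tiles, with horizontal and vertical compatibility relations, admits a doubly periodic tiling of the plane.

Let 𝓕 be a set of tuples of a fixed length. A partial tuple κ is a *core* of 𝓕 if, for every finite set X, some member of 𝓕 extends κ and has all its remaining entries outside X.

**Lemma 1.** There are finitely many cores of 𝓕 such that every member of 𝓕 extends one of them.

*Proof.* If the empty partial tuple is a core, we are done. Otherwise some finite X meets every member. For each position and each value in X, apply induction on the length to the members with that value at that position. ∎

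### 2.1 Separation Logic

Formulae of SL² are built from emp, x ≈ y and x ↦ (y,z) using boolean connectives, ∗, −∗ and quantifiers. A structure consists of a countable universe U, a store, and a finite partial map h : U ⇀ U², the heap.

The atom emp holds if h is empty, and x ↦ (y,z) holds if h consists of that single record. The formula φ ∗ ψ holds if h splits into disjoint heaps satisfying φ and ψ. The formula φ −∗ ψ holds if ψ holds after any disjoint heap satisfying φ is added to h. Finite and infinite satisfiability refer to the size of U.

The *test formulae* are

x ≈ y, x↪(y,z), alloc(x), |h| ≥ n, |U| ≥ n, |h| ≥ |U| − n.

Here x↪(y,z) means h(x) = (y,z), and alloc(x) means x ∈ dom(h).

**Fact 3** [1,2]. Test formulae are definable without quantifiers. Conversely, every quantifier-free formula can be effectively turned into a boolean combination of test formulae over its variables that is equivalent on finite structures. The same holds for infinite structures.

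## 3 From Test Formulae to Pointer Graphs

**Definition 1.** A *pointer graph* is a finite set of coloured vertices. Each vertex has a list of at most two distinct *successors*, different from itself, and its colour determines the length of the list. The *cell* of a vertex consists of the vertex and its successors.

The *type* of a vertex set S is its isomorphism type, taking into account the colours and the successor lists of those vertices whose cells lie inside S. The set S is *connected* if the hypergraph of these cells on S is connected.

An instance of the *pattern problem* specifies finitely many colours, some required colours, and some permitted types. A *solution* is a pointer graph in which every required colour occurs and every set of at most five vertices has a permitted type.

**Lemma 2.** If the pattern problem is decidable, so are finite and infinite satisfiability for BSR₅(SL²).

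*Proof.* By Fact 3, assume that the matrix is a boolean combination of test formulae.

On infinite universes, the tests involving |U| can be replaced by truth values. The sentence then has an infinite model iff it has a finite model with five further locations that are neither allocated, nor pointed to, nor values of existential variables. Indeed, five variables cannot distinguish five such locations from more. The extra condition is expressible in BSR₅(SL²), so it suffices to treat finite satisfiability.

Guess |h| and |U| − |h| up to a threshold exceeding all numbers in the sentence. This decides the cardinality tests. The guess is expressible with new existential variables and one universal variable.

Call a location *named* if it is the value of an existential variable. Add existential variables naming the fields of the records at the currently named locations.

Now view locations as vertices. The successors of v are the distinct unnamed locations other than v in h(v). The colour of v records its names and whether it is allocated. For each field, it also records whether the field holds v, a given named location, or the first or second successor.

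Guess the colours of the named locations and make them required. Permitted types can ensure that each name occurs only once and that successors are unnamed. Every graph with these properties encodes a structure. Finally, the type of the set of values of the universal variables determines every atom, so the matrix is a condition on permitted types. ∎

Some vertices will be declared *pinned*. Each pinned vertex has a colour of its own.

**Definition 2.** The *trace* of a connected set T of at most five vertices is its type. If |T| ≤ 4, the trace also records every pointer between members of T whose source has another successor that is pinned.

A pointer graph B *imitates* A if each pinned colour occurs exactly once in B, and every trace occurring in B occurs in A.

Imitation is transitive.

## 4 Cutting and Reassembling Pointer Graphs

Fix a pointer graph A with some pinned vertices. Constants hidden by O(·) in this section are absolute.

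### 4.1 Bands

A vertex is *unary* if it has one successor, and a *fork* if it has two. A *basin* is a connected component of the graph on all vertices whose edges are the pointers of unary vertices. It contains at most one vertex that is not unary. A basin is *pinned* if it contains a pinned vertex.

A fork *owns* its basin and *touches* the basins meeting its cell. The *exits* of a set X of forks are the basins that X touches but does not own. Let δ(X) be their number. If b is the number of basins touched by both X and Y, then

δ(X∪Y) = δ(X) + δ(Y) − b + |X∩Y| ≤ δ(X) + δ(Y) − δ(X∩Y). (1)

A nonempty set X is *tight* if δ(Y) ≥ δ(X) for every nonempty Y ⊆ X. Singletons are tight, and tight sets have at most two exits.

**Lemma 3.** If two tight sets share a fork, touch two common basins, or have the same exits, then their union is tight.

*Proof.* Call them X and Y. By (1), adding a tight set to a set that meets it does not increase δ. Let W ⊆ X∪Y be nonempty, say meeting X. Then

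δ(W) ≥ δ(W∪X) ≥ δ(X∪Y).

The second inequality follows from the preceding remark unless W∪X = X is disjoint from Y. In that case it follows from (1), or from the equality of exits. ∎

A *patch* is a tight set of one or two forks. Two patches are *adjacent* if their union is tight. By Lemma 3, a connected family of patches has a tight union. The unions of the maximal connected families are the *bands*. They partition the forks.

Two distinct basins are *linked* by a set Z if they are touched, respectively, by forks x, x′ ∈ Z whose cells share at least two vertices. We allow x = x′. Such forks form a patch, so Lemma 3 gives the following.

**Corollary 1.** Forks whose cells share two vertices lie in the same band. Two basins are linked by at most one band.

A *road* is an induced path R₁,…,Rₘ of patches. Nonconsecutive patches of a road share no fork, touch at most one common basin, and have different sets of exits.

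A road is *clean* if the patches touching any given basin form an interval, and the unions of all nonempty intervals have the same δ. Its *inner* basins are those touched by the road but by neither R₁ nor Rₘ.

**Lemma 4.** Every road splits into at most nine clean roads.

*Proof.* Let Xᵢ = R₁∪…∪Rᵢ. Let eᵢ count the basins touched by both Rᵢ₊₁ and Xᵢ but not by Rᵢ. Then

δ(Xᵢ) − δ(Xᵢ₊₁) = (δ(Rᵢ) − δ(Rᵢ∪Rᵢ₊₁)) + eᵢ.

Both summands are nonnegative, so both vanish for all but two indices. Split the road at those indices. Each remaining part has the interval property and satisfies δ(Rᵢ) = δ(Rᵢ∪Rᵢ₊₁) ≤ δ(Rᵢ₊₁). Split it at the at most two strict increases. ∎

A subset Z of a band L is *closed* if it contains every fork of L that owns a basin touched by Z. Any set of forks in L *generates* a least closed set. A nonempty closed set has the same exits as L, by tightness. For a set Σ of basins, let Z(Σ) be the set generated by their owners in L.

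**Lemma 5.** Let Σ be a set of n ≥ 1 basins touched by L, including its exits. Then Z(Σ) is covered by O(n) disjoint clean roads and O(n) additional forks, called *loose*, such that:

- an inner basin of a road is touched by no fork of the cover outside that road;
- no road owns a basin of Σ;
- a basin of Σ touched by a road is touched by all its patches.

*Proof.* List the patches of L so that each is adjacent to an earlier one. We grow a connected family from the first patch, whose forks are loose.

To *reach* a patch, add a shortest path from it to the current family. Declare loose the forks of the new patch adjacent to the family. The other new patches form a road disjoint from all earlier patches.

Along the list, δ of the union of an initial segment never increases, so it drops at most twice. Suppose that it drops at R, and that our family lies in the segment preceding R and has the same δ as that segment. Within the segment, reach O(1) patches so that the family contains a neighbour of R, and contains or touches all forks and basins that R shares with the segment. Tightness shows that δ is unchanged. Adding R, with loose forks, therefore causes the same drop.

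After treating the drops, our family has δ = δ(L). Now reach a patch touching each basin of Σ. The resulting union has all the exits of L and no others. It is therefore closed and contains Z(Σ).

Apply Lemma 4, making one patch loose at each split. We obtain disjoint clean roads Y₁,…,Yᵣ with r = O(n). If a basin Q is touched by m(Q) ≥ 1 of them, then

∑ (m(Q) − 1) = ∑ δ(Yᵢ) − δ(⋃Yᵢ) ≤ 2r.

Mark the basins that lie in Σ, are touched by a loose fork, or are touched by two roads. There are O(n) incidences between roads and marked basins. For each incidence, make loose the first and last patch touching the basin. Also make loose the patches owning a basin of Σ. The remaining subroads have the stated properties. ∎

**Definition 3.** A *block* consists of a band L, a nonempty closed Z ⊆ L, and disjoint *districts*. A district is a set of basins touched by Z, one of which is its *centre*. Every exit of L, and every pinned basin touched by Z, must be a centre.

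A district together with the forks of Z touching it is a *port*. It is an *exit port* if its centre is an exit of L. A fork of a port is *crossing* if it also touches a basin outside the district. The *interface* is the ordered list of district vertices that lie in cells of crossing forks.

**Lemma 6.** There is an absolute constant β with the following property. Let Σ be as in Lemma 5 and contain the pinned basins owned by L. If Z(Σ) is nonempty, it carries a block with set of centres Σ whose ports have at most βn/2 crossing forks in total.

*Proof.* The district of Q ∈ Σ consists of Q and the inner basins of the roads touching Q, restricted to basins touched by Z(Σ). A road with an inner basin has at least three patches, so it touches at most one member of Σ. Hence the districts are disjoint.

On a road touching Q, any other basin is touched by at most two consecutive patches. Thus a crossing fork is loose, or belongs to the first two or last two patches of a road. There are O(n) such forks, and each touches at most three districts. ∎

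### 4.2 Assemblies

The *body of a port* consists of the vertices of its district, their unary cells, and the cells of its noncrossing forks. The *body of a block* consists of the basins touched by Z outside the districts, with their cells, together with the interfaces and the cells of the crossing forks.

A *site* is a basin Q with some ports centred at Q. These ports must come from distinct bands, including the band that owns Q if there is one. The body of the site consists of Q and disjoint copies of the port bodies, identified along Q.

Consider the bipartite graph joining each band to the basins it touches. Gluing copies of bands and basins along its universal covering forest gives a possibly infinite cover Ã of A. Lift a port, with band L, district W and centre Q, to Ã. It has two *sides*.

- The *inner side* consists of W and all branches of the forest at Q other than the branch through L.
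- The *outer side* consists of the interface, the basins touched by L outside W, and the other branches at those basins. We omit the forks of L that touch W but do not belong to the port.

The sides meet exactly in the interface, and every cell inside their union lies inside one side. Cells inside the interface are counted on the inner side only.

The *signature* of a port records whether it is an exit port. For each side, it also records the types of all sets of at most 15 vertices, with interface vertices numbered and vertices of the centre marked. Ports with a bounded number of crossing forks have boundedly many signatures.

**Definition 4.** An *assembly* is a finite simple bipartite graph Γ of blocks and sites. Its edges pair off the ports of the blocks with the ports of the sites, preserving signatures. Each pinned basin must be the centre of exactly one site.

Two ports of a block are *linked* if its set Z links their centres. The assembly is *proper* if it has no 4-cycle that uses two linked ports at each of its two blocks.

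Identifying paired interfaces glues the bodies into a pointer graph. Every vertex receives exactly one cell, because a signature determines which interface vertices are crossing forks.

**Lemma 7.** The pointer graph B of a proper assembly imitates A.

*Proof.* Let B̃ be the cover of B obtained by gluing along the universal covering forest of Γ.

*Step 1: every set of at most 15 vertices in one component of B̃ has a type occurring in Ã.*

For a block, call the inner sides of its ports far and the outer sides near. For a site, use the opposite convention. The body of a node, together with the far sides of its ports, embeds in Ã. It contains no further cells there, because noncentral basins are owned by the relevant closed sets. If we omit one far side, keeping its interface, what remains lies in the corresponding near side.

Let e be an edge at a node ν of the forest. We claim that any set of at most 15 vertices on ν's side of e has a type occurring on the near side of ν's port at e. Use induction on a finite subtree covering the set. By the induction hypothesis and equality of signatures, the part beyond each other edge at ν can be replaced by a set of the same type in the corresponding far side. These replacements fix the interfaces, so they preserve the type of the whole set.

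This proves the claim. Making the replacement at every edge of one node completes Step 1.

*Step 2: every connected set S of at most five vertices of B lifts isomorphically to B̃.*

Assign each fork of B to the block whose body contains its cell, or to the block paired with the port whose body does. We make two observations.

First, suppose that forks x, x′ assigned to a block link the centres of two adjacent sites. Then the corresponding ports are linked. This is immediate from the marking of centres if both cells are in the block's body. Otherwise, say, x lies in a port body. Then x′ is crossing and shares two interface vertices with x. The signature supplies a fork through these vertices that touches the centre on the block's original inner side. By Corollary 1 this fork belongs to the block's band, and hence to its port.

Second, cells of forks assigned to different blocks share at most one vertex. Any shared vertices lie in centres of sites. Two shared vertices in different centres would contradict properness. If both lay in one centre, the signatures would give forks through both vertices in two different bands of A, contradicting Corollary 1.

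Form the subgraph of Γ that joins a block to a site whenever one of its forks has its cell inside S and touches that site's centre. It suffices to show that this subgraph is a forest.

A cycle would involve forks from two blocks, with cells {a,b,v} and {c,d,v} covering S. Every further 3-subset of S shares two vertices with one of these, so there is no third block. Every fork cell of the first block inside S contains a and b, and every such cell of the second contains c and d. Hence the cycle has length four and uses linked ports at both blocks, a contradiction.

*Step 3.* The graph A is itself a proper assembly, with whole bands as blocks and singleton districts. Thus Step 2 also applies to Ã → A. By uniqueness of lifting, both covering maps preserve the types of connected sets of at most five vertices.

They also preserve traces. Indeed, a pointer inside a connected set of at most four vertices becomes part of a cell after one vertex is added.

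Given a connected set of at most five vertices in B, lift it and apply Step 1 to the lift together with its successors. Projecting to A gives a set with the same trace. ∎

### 4.3 Bounding the Tree-Width

A set Y of forks of a pointer graph B is a *strip* if Y and the basins it touches can be identified with some forks and basins of a clean road, in any pointer graph. The identification must respect owning and touching, and satisfy two conditions:

- a fork of the road that owns a basin touched by Y belongs to Y;
- inner basins touched by Y are unpinned and are touched by no other fork of B.

The graph B is *t-tame* if all but at most t forks lie in at most t disjoint strips.

**Lemma 8.** Every t-tame pointer graph is imitated by one whose tree-width is bounded by a computable function of t and the number of colours.

*Proof.* Throughout, "bounded" refers to such a function.

*Corridors.* Take the road of a strip and the interval of patches touching a basin P. Remove the at most two patches owning P, and consider a remaining interval with at least three patches. Since nonconsecutive patches have different exits, δ = 2. Write the exits of Rⱼ as P and gⱼ. Every basin other than P is touched by at most two consecutive patches of the interval.

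Let Rₗ touch the second exit of the whole interval. For i ≤ j ≤ l, the exits of Rᵢ∪…∪Rⱼ are P and gⱼ. Indeed, the second exit of the prefix ending at Rⱼ is touched by Rₗ or owned by a later patch, so it is touched by Rⱼ. The same holds in reverse order after Rₗ. We treat the two halves separately. Away from their ends, gⱼ is owned by a fork of Rⱼ₊₁.

Give a basin owned by the strip *level* j if its owner first appears in Rⱼ. Discard two levels at each end, and let V be the set of vertices in the remaining levels. We call V a *corridor over P*. Its *interior* consists of all levels but the first three and last three. It has the following properties.

1. Each level consists of at most two unpinned basins, owned by forks. Pointers from the interior end in V∪P, and pointers into the interior start in V.
2. A pointer within V raises the level by at most one, and a path within V lowers it by at most one. All pointers from level j−1 to level j end in one basin, whose owner we call γⱼ.
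3. Every vertex at an interior level j reaches level j+1 within V.

For (3), tightness shows that the forks reachable from a given fork within Rⱼ have both P and gⱼ as exits. Each of the three properties can be checked on a few consecutive levels.

The corridors are disjoint. A *region* is a basin outside all corridors, together with the corridors over it. Regions partition B. Each contains boundedly many corridors, and boundedly many pointers enter or leave it.

The quotient graph of regions has bounded path-width. Put into every bag the boundedly many regions touched by an end patch or by a fork outside the strips. Every other region is touched by at most one strip, along an interval of patches.

It therefore suffices to bound the tree-width of each region, changing only the interiors of corridors. We apply three reductions for as long as possible. Each decreases the size, preserves (1)–(3), and yields an imitation.

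*Two simple reductions.* First, delete interior vertices that are unreachable within V from the noninterior levels.

Second, take a unary path in the interior with no pointers entering from the side. If two disjoint stretches of five vertices on it have the same colours, redirect the pointer into the first stretch to the second, and delete the skipped vertices.

When neither reduction applies, interior levels have bounded size. From now on, we consider levels at distance at least 40 from both ends.

*Bonds.* A fork of V is *attached* if it has a successor in P, called its *head*. Its other successor lies in V, by (3).

A *bond* consists of three or four vertices of V. One is the *outlet*. The others are *members*, and all their successors in V lie in the bond. At least two members must be attached. Moreover, either all attached members have the same head, or the bond has three vertices and the two heads are joined by a unary pointer. By (3), every member reaches the outlet, so levels in a bond differ by at most three.

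A *chain* is a sequence of bonds in which consecutive bonds share an attached member. The set of all its members again has a single outlet. To see this, take two overlapping sets with one outlet each, and follow a path from a common member to the end of the corridor. Where the path first leaves their intersection, either the outlets coincide or one outlet belongs to the other set.

A chain *bridges* level j if it has attached members at a level below j and at a level at least j+7. A shortest such chain lies in levels j−3,…,j+9. We claim:

(†) A chain bridging j, with no shorter subchain doing so, has every fork at levels j,…,j+4 as a member.

By (2) and (3), its outlet has level at least j+6. Let x be a fork at level l, where j ≤ l ≤ j+4. A member below level j reaches γₗ through levels at most l. Since x is reachable from the start of the corridor, γₗ reaches x through levels at most l+1. These paths avoid the outlet, so x is a member.

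*Cuts.* Let z be the head of a fork at level j. If j is not bridged, we also allow z = none.

Let V⁻ consist of the levels below j, together with the attached forks joined to attached forks below j by chains that do not use z as a head. Let V⁺ be the rest. By (†), or because j is not bridged, V⁺ contains all levels from j+7 on. Every bond with attached members on both sides has z as a head. We call this partition a *z-cut* at j.

*The third reduction.* Suppose that, for one z, sufficiently many levels have z-cuts. The *zone* of a cut at j consists of levels j−20,…,j+20. Associate with it the tuple of its heads and the successors of its unary heads.

By the pigeonhole principle and the sunflower lemma [10], there are cuts i < j with disjoint zones satisfying the following conditions.

- The zones are isomorphic, respecting relative levels, sides, and the colours and equalities of their tuples.
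- Each tuple position is either *constant*, with the same entry in both zones, or has entries that occur only in the tuple of their own zone.

In particular, z occurs only at constant positions.

Keep the minus side of cut i and the plus side of cut j, delete the vertices between them, and redirect pointers using the isomorphism. Properties (1)–(3) are preserved. We check traces.

Let T be a connected set of at most five vertices in the new graph. Let J contain the vertices of T∩V joined to an endpoint of a redirected pointer by an undirected path of pointers within T∩V, possibly of length zero. Replacing J by its copy in zone i or zone j gives sets Tᵢ and Tⱼ in the old graph. These replacements are injective. They preserve colours and all pointers except possibly those from J to P.

Call an attached fork of J *critical* if its other successor lies in J, its head position is not constant, and one of the two entries at that position lies in T. If no fork on the plus side is critical, Tᵢ has the trace of T. Here we use that V contains no pinned vertex. If no fork on the minus side is critical, Tⱼ has the trace of T.

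Otherwise, take critical forks x and x′ on the minus and plus sides. By (3), |J| ≥ 3, so there are two cases.

- **T∩P = {p}.** By symmetry, assume that p is an entry of zone i. Follow a shortest sequence of cells inside T from x′ to p. The last cell belongs to an attached fork y on the minus side, and the earlier cells lie in J. In zone i, the copies of y and x′ both have head p. They belong to a bond: either their cells share a vertex of V, or |J| = 4 and a third cell lies in J. This bond has attached members on both sides and its only head is p ≠ z, a contradiction.
- **|T∩P| = 2.** Then |J| = 3. Within a zone, the heads of x and x′ are distinct and not joined by a unary pointer, since otherwise we again have a forbidden bond. The sunflower condition gives the same conclusion across the two zones. As T is connected, T∩P must consist of the actual heads of x and x′. Hence T has the trace of the copy of J in zone i together with its two heads.

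*The final bound.* When no reduction applies, each corridor has boundedly many unbridged levels, and each vertex of P is a head at boundedly many levels.

For a bridged level j, let Hⱼ be the set of heads of a shortest bridging chain. It is connected in P and contains the heads at level j. If j+1 is also bridged, then Hⱼ meets Hⱼ₊₁. Indeed, the first chain has an attached member at one of the levels j+1,…,j+3, which belongs to the second chain by (†). Each vertex of P lies in boundedly many Hⱼ.

Take a tree decomposition of P of width at most two. Add level j to every bag meeting Hⱼ. Add the unbridged levels, the levels near the ends, and the owner of P to all bags. Doing this for each corridor gives a decomposition of the region of bounded width. ∎

## 5 Bernays-Schönfinkel-Ramsey SL² with Few Universal Variables

### 5.1 Undecidability with Seven Variables

**Theorem 1.** Finite and infinite satisfiability are undecidable for BSR₇(SL²).

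*Proof.* We use Fact 2. Take distinct existential variables c_d, one for each tile d. Call a location *plain* if it differs from all c_d. Let N(x,y,z) say that x↪(y,z) with x, y, z plain; such an x is a *node*. Let M_d(x,y) say that x↪(y,c_d) with x, y plain; such an x is a *marker*. Write M for the disjunction of the M_d, and call the two fields next and up.

With seven universal variables, state the following.

- The heap is nonempty and consists of nodes and markers, whose plain fields are allocated.
- The map next is injective, and up maps nodes injectively to nodes.
- Along next, the sequences marker–marker, marker–node–marker and node–node–node do not occur.

Also add the universal closures of:

(a) N(a,b,z) ∧ N(b,v,z′) ∧ N(z,w,t) → M(w,z′);

(b) N(b,v,z) ∧ N(z,w,t) ∧ N(a′,b′,w) → M(v,a′);

(c) ¬(M_d(v,a) ∧ N(a,b,z) ∧ N(b,v′,z′) ∧ M_e(v′,a′)), for horizontally incompatible d, e;

(d) ¬(N(b,v,z) ∧ M_d(v,a′) ∧ M_e(w,z)), for vertically incompatible d, e.

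Since the heap is finite, next permutes its domain and up permutes the nodes. On the nodes followed by a node, put R = next³ and S = next²∘up. By (a), S = up∘next, and S permutes these nodes. By (b), up∘R = next∘S, so R and S commute.

Give each such node the tile of the preceding marker. By (c) and (d), the commuting permutations R and SR⁻¹ define a doubly periodic tiling.

Conversely, from a tiling τ of a torus, define for each position p

h(a_p) = (b_p, b_{p+(0,1)}), h(b_p) = (v_{p+(1,0)}, a_{p+(1,1)}), h(v_p) = (a_p, c_{τ(p)}).

This heap satisfies the sentence in any universe containing these locations. ∎

### 5.2 Decidability with Five Variables

Let 𝖳 be Peano arithmetic together with the arithmetical statements of Fact 1 and the results of Section 4. This theory is recursively axiomatized and true.

Fix an instance of the pattern problem and a nonstandard model 𝔐 of 𝖳. Suppose that 𝔐 contains a solution A. We shall show that the instance has an ordinary solution.

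In this subsection, *finite* has its ordinary meaning. A set that is finite in the sense of 𝔐 is *coded*, and a coded set that is not finite is *large*. We use two consequences of induction in 𝔐:

- A definable property that holds for all standard numbers holds for some nonstandard number (overspill).
- A coded set of standard numbers has a standard bound.

Choices over coded sets are made definably, by taking least codes.

Consider the tuples listing at most five vertices of A followed by their successors. Group them by colours, equalities and the successor lists of the initial vertices. Apply Lemma 1 to each of these finitely many groups. Pin all vertices occurring in the resulting cores, and one vertex of each required colour. Refine the colours so that they identify pinned vertices and pinned successors.

**Lemma 9.** Every coded pointer graph B imitating A is a solution.

*Proof.* Let S be a set of at most five vertices of B, with connected components T₁,…,Tᵣ. For each Tᵢ, choose a set in A with the same trace, and a core extended by its tuple. Replace these tuples successively by tuples of the same groups that extend those cores. Choose their other entries to avoid all pinned vertices and all earlier tuples.

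Let T′ᵢ be the resulting copies of the Tᵢ. Any vertex shared by two of the tuples is pinned, and the corresponding entries in B are the vertex with its pinned colour. In particular, the T′ᵢ are disjoint.

Suppose that the cell of some a′ ∈ T′ᵢ lies in their union but not in T′ᵢ. Then |Tᵢ| ≤ 4. Each successor of a′ in another component is pinned, so the corresponding successor of a ∈ Tᵢ lies in the corresponding component of S. If a′ also has a successor in T′ᵢ, the trace gives the same pointer in Tᵢ. Thus the cell of a joins two components of S, which is impossible.

Hence ⋃T′ᵢ has the type of S in the original colours, and that type is permitted. ∎

We next identify basins that can be detached from their owners, because replacement owners are plentiful.

A *socket* is a port of some block satisfying three conditions:

- its centre is unpinned and owned by its band;
- it has at most β crossing forks;
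- its forks lie in the set generated by its crossing forks and the owner of its centre.

The last condition holds for every port of Lemma 6 whose centre is owned by the band, since a path enters a district only through a crossing fork.

Order the exits of each band. The *class* of a socket records its signature, the number of exits of its band, and which of them the band links to the centre. There are finitely many classes.

A *socket label* is a pair (χ,κ) of a class and a partial tuple of basins. A socket *matches* it if its class is χ and the exit tuple of its band extends κ.

For a finite set Θ of socket labels, let Σ_Θ(L) consist of the exits of L and the basins owned by L that are not centres of sockets matching a label in Θ.

Call Θ *sound* if the following holds for every (χ,κ) ∈ Θ, every standard n, and every finite set X of bands and basins. There is a band L ∉ X whose exit tuple extends κ and has no other entry in X, and L has a block that touches all of Σ_Θ(L) and has n sockets of class χ.

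**Lemma 10.** There are a sound Θ and a standard s such that |Σ_Θ(L)| ≤ s for all but finitely many bands L.

*Proof.* Take the union of all sound sets. Apply Lemma 1 to its labels, separately for each class and each domain of κ. Let Θ be the resulting finite set of labels.

Every label in a sound set Θ′ extends a label in Θ, so Σ_Θ(L) ⊆ Σ_Θ′(L). Together with the definition of a core, this shows that Θ is sound.

Suppose that no s works. Choose distinct bands L₁, L₂,… with |Σ_Θ(Lₙ)| ≥ n. By Lemma 6, they have blocks with sets of centres Σ_Θ(Lₙ) and unboundedly many sockets. Pass to a subsequence in which the number of sockets of one class χ tends to infinity, and each position of the exit tuple is constant or takes pairwise distinct values. Let κ be the constant part.

Then Θ ∪ {(χ,κ)} is sound, so (χ,κ) extends a label in Θ. The centres of these sockets therefore lie outside Σ_Θ(Lₙ), a contradiction. ∎

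**Lemma 11.** For some standard t, a coded t-tame pointer graph imitates A.

*Proof.* We construct a proper assembly with finitely many nodes.

*Step 1: constants, suppliers and hubs.* Take Θ and s from Lemma 10, and write Σ(L) for Σ_Θ(L). Call the finitely many bands with |Σ(L)| > s *exceptional*, and the others *ordinary*. Give each ordinary band the block of Lemma 6, unless Z(Σ(L)) is empty. These blocks have finitely many port signatures.

The *datum* d(Q) of a basin is the set of successors of its owner, or Q itself if it has no owner. Distinct basins with equal data are linked by the band owning them. By Corollary 1:

(‡) Two exits of a band that are linked by that band have different data.

For each signature σ, apply Lemma 1 to the pairs (Q,d(Q)) for which Q is the centre of a large number of exit ports with signature σ. Each resulting core κ without a first entry gives a *hub label* (σ,κ). An exit port centred at Q *matches* this label if its signature is σ and (Q,d(Q)) extends κ.

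Let C be the finite set consisting of the pinned basins, the exits of exceptional bands, the basins occurring in Θ, and the first entries of the other cores just chosen. Add to each Σ(L) the members of C owned by L, and rebuild the finitely many affected ordinary blocks.

Each basin outside C is the centre of only finitely many exit ports matching no hub label. These numbers therefore have a common standard bound.

For each label (χ,κ) ∈ Θ, choose a large family of ordinary bands, its *suppliers*, as follows.

- Each has a block touching all of Σ(L), with a large number of sockets matching the label.
- Each touches no member of C other than the entries of κ.
- Over all labels, the chosen bands are distinct and their sets Σ(L)∖C are disjoint.

Soundness permits any standard number of successive choices, so overspill gives these families. Give each supplier this new block, with singleton districts at Σ(L) and the matching sockets whose districts avoid Σ(L).

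Similarly, for each hub label (σ,κ), choose a large family of basins outside C, its *hubs*. Each is the centre of a large number of matching ports. If κ is empty, choose their data pairwise distinct.

*Step 2: the reference graph.* Form a graph whose nodes are all basins, the ordinary blocks and the exceptional bands. Join an ordinary block to the members of Σ(L), and an exceptional band to every basin it touches.

A basin owned by an ordinary band L but outside Σ(L) is *detached*. Fix a socket centred at it and a label in Θ matched by that socket.

The *contact* of a port is the set of members of C that its band links to its centre. By Corollary 1, ports from different bands at one basin have disjoint contacts.

Classify the edges by the first applicable case:

- *anchored*: incident with a member of C or an exceptional band;
- *welded*: incident with a supplier;
- *free*: given by an exit port with empty contact that matches a hub label;
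- *switchable*: all others.

There is a standard bound on the number of switchable edges at a node. Every hub still has a large number of matching free ports.

Delete C and the exceptional bands. The components under welded edges are the *pieces*. Their sizes have a standard bound.

A piece *requests* a matching label for each free edge at its block, and the chosen label for each of its detached basins. It *offers* a label at each of its suppliers and hubs.

The *sort* of a piece records its nodes and edge ends up to isomorphism, which of these ends are linked ports, its requests and offers, and the signatures and contacts of its switchable edges. There are finitely many sorts.

For each sort, apply Lemma 1 to the tuples consisting of a piece and the data of its basins. Assign each piece a core that its tuple extends. Let D be the finite set of data occurring in these cores.

The *tag* of a switchable edge consists of its signature, its contact, and the datum of its basin if that datum lies in D. The *kind* of a piece consists of its sort, its assigned core and its tags. There are finitely many kinds. Call a kind *large* if it has a large number of pieces. Every label is offered by a large kind.

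By the definition of a core and overspill, choose n *candidates* for each large kind, with one nonstandard n. They are pieces of the same sort whose tuples extend the kind's core. All candidates are distinct. Their data outside the core avoid D and are not shared between candidates; we call these data *fresh*.

*Step 3: the kernel.* Let 𝒦 be a finite set of pieces containing all pieces of kinds that are not large, and all ordinary blocks owning a member of C.

Let Z_𝒦 be the set of forks in exceptional bands generated by the owners of the basins in C, in 𝒦 and in the candidates. Two basins *clash* if Z_𝒦 links them and their data differ.

Among the basins of the candidates and any finite set of further basins, there are at most cn clashes, for a standard c independent of 𝒦. To see this, apply Lemma 6 in each exceptional band. Use as centres those of these basins that its part of Z_𝒦 touches, together with its exits and the basins of its generators. There are O(n) crossing forks.

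Let x and x′ witness a clash. If one of them touches both districts, charge the clash to that crossing fork. Otherwise both are crossing, and their shared vertices lie outside both districts. If each owned the centre it touches, the data would be equal. So one is a successor of the other, and we charge the clash to the predecessor. Each crossing fork receives boundedly many charges, which proves the bound.

A basin outside C is *heavy* if it clashes with a basin in each of at least half the candidates of some kind. The number of heavy basins has a standard bound independent of 𝒦. Choose 𝒦 to maximize this number. Enlarging 𝒦 then creates no new heavy basin.

Call a block a *guard* if a switchable edge joins it to a heavy basin. Add to 𝒦 the pieces of heavy basins, the guards, and all pieces adjacent to guards.

We shall use C, the exceptional bands, 𝒦, and finitely many candidates. Among these nodes we *keep* all anchored and welded edges, all switchable edges within 𝒦, and all edges of guards. Guards thus make no requests.

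*Step 4: new edges.* For each tag, the remaining switchable edges of the reference graph have equally many block ends and basin ends. These equalities form a standard linear system. Its unknowns count the pieces of each large kind outside 𝒦.

The system has a solution with all coordinates nonstandard. Since the additive structures of 𝔐 and ℕ are elementarily equivalent, it has standard solutions p and p′ with p′ > p in every coordinate.

Take abstract pieces of the large kinds with multiplicities p′ − p. Pair their switchable ends by tags, and join each request to a node offering its label. Let H be a finite cover of the resulting multigraph of pieces with girth greater than ten.

Next, take 𝒦 and abstract pieces with multiplicities p, and pair their remaining switchable ends by tags. For each edge so formed, take a new copy of H, choose an edge with the same tag in it, and exchange the basin ends of these two edges. Such an edge exists, because every remaining tag occurs in a large kind. Serve each request of 𝒦 and of the p pieces in a further new copy of H.

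Call all edges formed in this step *new*. The construction has three properties.

1. Outside C and the exceptional bands, no new edge lies on a cycle of length at most four, including a double edge.
2. No block with a new edge at an exit port has its two exit ports joined to basins of 𝒦.
3. For each abstract piece, at most one basin of 𝒦 is joined to a basin of that piece through the two exit ports of a block. That basin is not heavy.

For (3), such a piece is within distance one of an attachment point of a copy of H, and distinct attachment points are far apart. Heavy basins are excluded because all edges of guards were kept.

Replace each abstract piece by a random candidate for its kind that does not clash with the basin in (3), if there is one. Avoid the pieces of 𝒦 and the candidates whose fresh data occur in 𝒦. At least n/3 choices remain for each piece.

Two choices coincide or contain clashing basins with probability O(1/n), computed in 𝔐. There are finitely many choices, so we can avoid all such events.

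*Step 5: the assembly.* Give each basin used the ports belonging to its edges. A detached basin uses its fixed socket. A hub uses a different matching free port for each request that it serves.

A supplier uses a different socket for each request that it serves. Prune its block to the set generated by the forks of these sockets and the owners of Σ(L). This does not change the sockets used.

For an exceptional band, use the closed set generated by the owners of the basins used, with singleton districts at those basins and at its exits. This set is contained in Z_𝒦. Discard empty blocks.

A kept edge carries the same port at both ends. A new edge pairs equal signatures. By (1), we obtain an assembly. Its blocks come from distinct bands.

On every edge, the contact of the block's port is contained in the contact of the site's port. For kept and switchable edges the contacts are equal. For a hub request the first contact is empty. For a socket request, the supplier touches C only in the entries of κ, and the class records which of these are linked to the centre.

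Suppose that blocks F, F′ and sites Q, Q′ form a 4-cycle violating properness. By Corollary 1, some edge of the cycle is new. In particular, Q and Q′ are not both in C.

If Q′ ∈ C, then Q′ belongs to the contacts of both block ports at Q. It therefore belongs to the contacts of two ports of the site Q, which is impossible. So neither basin lies in C.

By (1), one block, say F, is exceptional. Its band owns Q and Q′. Hence F′ is ordinary and uses its two exit ports, at least one on a new edge.

By (1) and (2), Q and Q′ lie in different pieces, at least one of which is a candidate. Our choice of candidates ensures that they do not clash. Since Z_𝒦 links them, they have the same datum. This datum is not fresh, so it belongs to D.

A switchable edge records such a datum in its tag. A hub request also records it, because a candidate serving a label with empty κ has a fresh datum at its hub. A kept edge retains its original basin.

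Thus, in the reference graph, two linked exits of one block have this same datum. That block is F′ if F′ ∈ 𝒦, and otherwise any block of the kind for which F′ was chosen. This contradicts (‡).

The assembly is therefore proper. By Lemma 7, its pointer graph B imitates A.

*Step 6: tameness.* Every block and port used lies in a closed set generated by finitely many forks. Every port has finitely many crossing forks, except possibly the singleton ports of suppliers and exceptional bands. Those are paired with themselves. Set aside the crossing forks at all other ports.

The remaining forks of B fall into finitely many parts, one for each block body and port body. Each part is a copy of a set X of forks in one band. Its basins correspond bijectively to those touched by X, since the assembly is simple.

Apply Lemma 5 to a finite set Σ containing the exits of this band, the basins of the generators, the relevant centres, and the basins touched by the crossing forks set aside.

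Any basin outside Σ that X touches is unpinned and owned by X, and its copy is touched only by that part. Hence the intersections of X with the roads of Lemma 5 give strips of B. Finitely many strips cover all but finitely many forks, so B is t-tame for a standard t. ∎

**Theorem 2.** Finite and infinite satisfiability are decidable for BSR₅(SL²).

*Proof.* By Lemma 2, it suffices to decide the pattern problem.

Suppose that an instance has a solution in a nonstandard model 𝔐 of 𝖳. By Lemmas 11, 8 and 9, it has a coded solution of standard tree-width w. Being a solution is expressed by a standard first-order sentence ψ. By Fact 1, 𝔐 contains a solution of size at most f(ψ,w). This number is standard, because f is computable. So the instance has an ordinary solution.

By completeness and compactness, if an instance has no solution, then 𝖳 proves that it has none. We search in parallel for a solution and for such a proof. One search terminates, and its answer is correct because 𝖳 is true. ∎

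## 6 Conclusions and Future Work

For heaps with two fields, the ∃\*∀\* fragment with unrestricted separating connectives is decidable with five universal variables and undecidable with seven. This holds on both finite and infinite universes.

Three questions are left open here. The first is the case of six variables, where three cells can meet pairwise in single vertices and the lifting argument of Lemma 7 fails. The second is the extension of Theorem 2 to more fields, where one cell can have more than two exits. The third is the complexity of BSR₅(SL²).
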